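# On Geometric Limits of High-Order FlowAR Models: Crossing and Straightness

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching joins independent noise and data by segments. The segments cross, which leaves a positive training loss and bends the learned flow. A recent analysis of FlowAR proposes Bézier curves instead, but its control point reproduces the segment. We ask what other control points can achieve. First, for targets confined to a hyperplane, such as FlowAR's next-scale targets, an arbitrarily small, data-independent displacement of the control point makes the optimal loss exactly zero. The construction uses Besicovitch sets. The displacement can have any modulus of continuity weaker than Lipschitz, and no Lipschitz rule works. Second, no Bézier interpolant of any degree has an exactly straight flow unless the target is a point mass. Third, with optimal control points of degree $m$, the worst-case energy per coordinate in excess of optimal transport is $\widetilde\Theta(1/m^2)$.

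## 1 Introduction

Flow matching [LCB+23, LGL23, AV23] trains a generator by regression. One draws noise $X_0$ and data $X_1$ independently, joins them by a path, and fits a velocity field to the derivative of the path. Where paths cross, the field can only learn their average velocity. The loss therefore stays positive, and the trajectories of the sampler bend.

FlowAR [RYH+24] runs flow matching at every scale of an image pyramid. In their complexity analysis of this model, Cao et al. [CGK+25] propose a "high order flow" along the quadratic Bézier curve
$$X_t=(1-t)^2X_0+2t(1-t)C+t^2X_1 ,$$
with $C=(X_0+X_1)/2$. This curve equals $(1-t)X_0+tX_1+t(1-t)(2C-X_0-X_1)$, so their choice gives back the segment. That leaves the following question:

> *Can other Bézier control points remove the crossings, and how straight can they make the flow?*

The answer involves a second feature of FlowAR. Its coarse token maps are linear downsamplings of the fine ones, so the next scale is confined to an affine subspace. In a direction normal to that subspace, quadratic paths become segments with free slopes. Such segments can be compressed into a Besicovitch set, which leaves room to keep all the paths apart.

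Our contributions are as follows.

- **Uncrossing criterion.** Arbitrarily close to the midpoint there is a control point for which one fixed velocity field has zero loss on every target in a given hyperplane. This is possible under a given modulus of continuity exactly when the modulus is weaker than Lipschitz. (Theorem 4.4)
- **No exact straightness.** Exact straightness is impossible in every degree and dimension, for every target other than a point mass. (Theorem 5.2)
- **Optimal rate in the degree.** The worst-case excess energy per coordinate lies between $\Omega(1/m^2)$ and $O(\log^2m/m^2)$. (Theorem 5.7)

These results concern expressivity and do not provide a faster sampler. The zero-loss field does not depend on the data, so its ODE cannot have unique solutions. The upper bound in Theorem 5.7 uses an optimal coupling.

**Roadmap.** Section 2 discusses earlier work, and Section 3 gives definitions and tools. Section 4 treats crossing. Section 5 treats straightness and energy. Section 6 concludes.

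## 2 Related Work

**Straight flows and curved interpolants.** Our measures of crossing and straightness come from Liu, Gong and Liu [LGL23]. Shaul et al. [SCN+23] minimize kinetic energy over Gaussian paths. Shankar and Geffner [SG25] learn curved interpolants to straighten the flow, and [BF25] learns Bézier schedules.

The closest work is by Tsimpos, Sharp and Marzouk [TSM26]. They rule out straight flows for affine interpolants unless the coupling is deterministic. For Gaussian endpoints they construct straight flows using a $\sqrt{t(1-t)}$ term. They also prove obstructions for separated modes, assuming a Lipschitz velocity and either equal endpoint laws or dimension one. Finally, they observe that collapsing all paths to the origin removes the conditional variance.

Our obstruction applies to polynomial paths of any degree and covers every nontrivial target, with no assumption on the velocity. Our zero-variance paths are parabolas uniformly close to the segments. We also obtain approximation rates for general targets.

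**Besicovitch sets.** Besicovitch [Bes28] showed that a null set in the plane can contain a segment in every direction. Lemma 4.1 adapts the digit construction of Sawyer [Saw87], as presented by Wolff [Wol99]. Körner [Kör03] obtained such sets by small perturbations and Baire category. We additionally need each point to identify the curve through it, for a continuum of bundles, under a prescribed modulus of continuity.

## 3 Preliminary

Section 3.1 fixes notation. Sections 3.2 and 3.3 define the interpolants and the targets. Section 3.4 lists the cited tools.

### 3.1 Notations

We flatten token maps into $\mathbb R^d$ and write $\gamma=\mathcal N(0,I_d)$. A *target* is a probability measure $\mu$ on $\mathbb R^d$ with finite second moment. Put $W=W_2(\gamma,\mu)$. We write $|\cdot|$ for the Euclidean norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $a_-=\max(-a,0)$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. Define
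$$\|f\|_\omega=\sup|f|+\sup_{p\ne q}\frac{|f(p)-f(q)|}{\omega(|p-q|)}.$$
We call $\omega$ *weaker than Lipschitz* if $\omega(r)/r\to\infty$ as $r\to0$. Examples are $r^\alpha$ with $0<\alpha<1$. By concavity, every other modulus is $O(r)$.

### 3.2 Bézier Interpolants and Their Flows

**Definition 3.1 (Bézier interpolant).** An interpolant of degree $m$ for $\mu$ is a process
$$X_t=\sum_{j=0}^m\binom mj t^j(1-t)^{m-j}C_j,\qquad t\in[0,1].$$
Here the $C_j$ are square-integrable random vectors, and $C_0\sim\gamma$ and $C_m\sim\mu$ are independent. The other control points are unrestricted. The interpolant is given by a *rule* if they are Borel functions of $(C_0,C_m)$.

**Definition 3.2 (Velocity and flow).** The velocity of $X$ is $v(t,x)=\mathbb E[\dot X_t\mid X_t=x]$. A *flow* of $X$ is a process $Z$ with absolutely continuous paths such that $Z_t$ has the law of $X_t$ for every $t$, and almost surely $\dot Z_t=v(t,Z_t)$ for almost every $t$.

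The laws of $X_t$ solve the continuity equation with the square-integrable field $v$. The superposition principle [AGS08, Theorem 8.2.1] says that such a solution is the family of marginals of a random integral curve. So a flow always exists. If the ODE has unique solutions, the flow is the trajectory of the exact sampler.

**Definition 3.3 (Crossing, straightness and excess energy).** Let
$$V(X)=\int_0^1\|\dot X_t-v(t,X_t)\|^2dt,\qquad S(Z)=\int_0^1\|\dot Z_t-(Z_1-Z_0)\|^2dt,$$
$$G(X)=\int_0^1\|v(t,X_t)\|^2dt-W^2 .$$
Let $G_m(\mu)$ be the infimum of $G(X)$ over interpolants of degree $m$.

The quantity $V$ is the least flow-matching loss over all velocity fields. Following [LGL23], "no crossing" means $V=0$. Expanding the square in $S$ shows that every flow satisfies
$$G(X)=S(Z)+\big(\|Z_1-Z_0\|^2-W^2\big). \tag{1}$$
Both terms are nonnegative.

### 3.3 Targets of FlowAR

**Definition 3.4 (Layered target).** Let $u$ be a unit vector, and let $\Sigma\subset\mathbb R$ have finitely many points in each bounded interval. A target is *$(u,\Sigma)$-layered* if $\langle u,y\rangle\in\Sigma$ for $\mu$-almost every $y$.

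This includes targets in a hyperplane, finite training sets and fixed-precision data.

In FlowAR training, the data endpoint at scale $i$ is the token map $Y^i$, conditioned on the earlier scales. Suppose that $Y^{i-1}=\Phi Y^i$ for a matrix $\Phi\neq0$. This holds at the finest scale for any nonzero linear downsampling, and at every scale after the first for average pooling. Let $u$ be a normalized nonzero row of $\Phi$. Then $\langle u,Y^i\rangle$ is determined by $Y^{i-1}$, so the conditional target lies in a hyperplane.

### 3.4 Standard Tools

- **Markov's inequality** [BE95]. A real polynomial $p$ of degree at most $m$ on an interval $I$ satisfies $\max_I|p'|\le(2m^2/|I|)\max_I|p|$.
- **Hardy's inequality.** If $e$ is absolutely continuous and $e_0=0$, then $\int_0^1e_t^2t^{-2}dt\le4\int_0^1\dot e_t^2dt$.
- **Brenier's theorem** [Bre91]. In an optimal coupling of $\gamma$ and $\mu$, the second variable is a function of the first.
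- **Analytic approximation** [Tre13, Theorem 8.1]. Let $f$ be analytic and bounded by $M$ on the ellipse $\{\sin^2w:|\mathrm{Im}\,w|\le y\}$. Its $j$-th Chebyshev coefficient on $[0,1]$ is at most $2Me^{-2yj}$ in absolute value. If $y\ge1/m$, Markov's inequality then shows that the degree-$m$ truncation has error $O(Mm^3e^{-2ym})$ in $C^1[0,1]$.
- **Ornstein–Uhlenbeck semigroup** [BGL14]. Let $P_s\nu$ be the law of $e^{-s}U+\sqrt{1-e^{-2s}}N$ for independent $U\sim\nu$ and $N\sim\gamma$. The relative Fisher information $I(P_s\nu\,|\,\gamma)$ is nonincreasing in $s$ and equals $-\frac d{ds}\mathrm{KL}(P_s\nu\,\|\,\gamma)$.

## 4 Crossing of Bézier Paths

Section 4.1 compresses one bundle of segments, and Section 4.2 separates finitely many bundles. Section 4.3 proves rigidity for Lipschitz rules. Section 4.4 combines these into the criterion.

We rotate coordinates so that $u=e_1$. A bounded function $D:\mathbb R\times\mathbb R^d\to\mathbb R$ defines the rule
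$$C(x_0,y)=\tfrac12(x_0+y)+\tfrac12D(x,y)\,e_1,\qquad x:=\langle e_1,x_0\rangle. \tag{2}$$
Its paths are $X_t=(1-t)x_0+ty+t(1-t)D(x,y)e_1$. The first coordinate of $X_t/(1-t)$ is
$$\ell_D(t,x,y)=x+tD(x,y)+\frac{ty_1}{1-t}.$$
We will choose $D$ so that this one number, together with $t$, determines $(x,y)$.

### 4.1 Compressing a Bundle of Segments

For $K\subset[0,1]\times\mathbb R/\mathbb Z$, let $K^\varrho$ be its closed $\varrho$-neighborhood in the second coordinate.

**Lemma 4.1 (Periodic Besicovitch set).** For every $\eta>0$ there are a $1$-periodic Lipschitz function $\psi$, a compact set $K$, a number $\varrho>0$ and a Borel set $B\subset\mathbb R/\mathbb Z$ such that:

- $B$ and $K^{2\varrho}$ both have measure less than $\eta$;
- $(t,x+t\psi(x))\in K$ for all $t\in[0,1]$ and $x\notin B$.

*Proof.* Write $x\in[0,1)$ as $\sum_{i=1}^Na_iN^{-i}+z$, with base-$N$ digits $a_i$ and $0\le z<N^{-N}$. Put $\psi_0(x)=-\sum_i(N/i)a_iN^{-i}$. Then
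$$x+t\psi_0(x)=\sum_{i=1}^Na_iN^{-i}(1-tN/i)+z.$$
Let $K$ be the closure of the set of points $(t,x+t\psi_0(x))$, taken modulo $1$ in the second coordinate.

Suppose $(j-1)/N<t\le j/N$. The terms with $i<j$ together take at most $N^{j-1}$ values. The $j$-th term lies in $[0,N^{1-j}/j]$, and the rest of the expression lies in $[0,N^{-j}]$. So the slice of $K$ at $t$ has measure at most $1/j+1/N$, and $K$ has area at most $(2+\ln N)/N$.

Take $N$ large and then $\varrho$ small. Obtain $\psi$ by linear interpolation on a small neighborhood $B$ of the finitely many jumps of $\psi_0$. ∎

### 4.2 Separating Finitely Many Bundles

Let $\omega$ be weaker than Lipschitz. We use the following fact twice:

> $(\ast)$ If functions $f_k$ share a Lipschitz constant $\Lambda$ and $\sup|f_k|\to0$, then $\|f_k\|_\omega\to0$.

Indeed, the quotient in $\|f_k\|_\omega$ is at most $\Lambda r/\omega(r)$ at distances $r\le r_0$, and at most $2\sup|f_k|/\omega(r_0)$ at larger distances.

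**Lemma 4.2 (One round).** Let $D$ be bounded and Lipschitz, $n\ge1$ and $\delta>0$. There are a bounded Lipschitz function $D'$ with $\|D'-D\|_\omega\le\delta$, a number $r>0$, and a Borel map $\Gamma:(0,1)\times\mathbb R\to\mathbb R^{1+d}$ with the following property. For every $y$ with $|y|\le n$ and $y_1\in\Sigma$, the implication
$$|z-\ell_{D'}(t,x,y)|\le r\quad\Longrightarrow\quad|\Gamma(t,z)-(x,y)|\le2^{-n}$$
holds for all $(t,x)\in(0,1)\times[-n,n]$ outside a set of area at most $2^{-n}$.

*Proof.* **Step 1: Flattening.** Tile $\mathbb R^{1+d}$ by cubes of side $h\le1$ in the sheared coordinates $(x,y_1+x,\dots,y_d+x)$. The *core* of a cube is the concentric closed cube of side $(1-\kappa)h$.

For fixed $y$, each sheared coordinate is a translate of $x$. Hence the set of $x\in[-n,n]$ for which $(x,y)$ lies in no core has length at most $(d+1)(2n+2)\kappa$. Fix $\kappa$ so that this is at most $2^{-n-1}$.

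Applying a piecewise linear staircase to each sheared coordinate gives a map $T_h$ that sends each core to its center. It moves points by $O_d(h)$, and its Lipschitz constant does not depend on $h$. By $(\ast)$, the function $\bar D=D\circ T_h$ satisfies $\|\bar D-D\|_\omega\le\delta/2$ for small $h$. Choose $h$ so that, in addition, the diameter of a cube is smaller than $2^{-n}$ and than every gap in $\Sigma\cap[-n,n]$.

Let $Q_1,\dots,Q_J$ be the cores that meet $\Omega=\{|x|\le n,\ |y|\le n,\ y_1\in\Sigma\}$. Both $\bar D$ and $y_1$ are constant on $Q_j\cap\Omega$. On that set, $\ell_{\bar D}=x+g_j(t)$ for a function $g_j$.

**Step 2: Compression.** Apply Lemma 4.1 with $2nJ^2\eta\le2^{-n-1}$. Let $\chi_j$ be a Lipschitz cutoff that equals $1$ on $Q_j$ and vanishes outside its cube. For $M\ge1$ and phases $\theta_j\in\mathbb R/\mathbb Z$, put
$$D'=\bar D+\frac1M\sum_j\chi_j(x,y)\,\psi(Mx-\theta_j).$$
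The Lipschitz constant of the added term is bounded uniformly in $M$ and the phases. By $(\ast)$, we can fix $M$ so that $\|D'-\bar D\|_\omega\le\delta/2$ for all phases. Define
$$\ell_j(t,x)=x+g_j(t)+\tfrac tM\psi(Mx-\theta_j),$$
$$\pi_j(t,z)=\big(t,\ M(z-g_j(t))-\theta_j \bmod 1\big).$$
Then $\ell_{D'}=\ell_j$ on $Q_j\cap\Omega$. Moreover, $\pi_j(t,\ell_j(t,x))\in K$ whenever $Mx-\theta_j\notin B$.

**Step 3: Separation.** Call $(t,x)$ *bad* if $Mx-\theta_j\in B$ for some $j$, or if $\pi_i(t,\ell_j(t,x))\in K^{2\varrho}$ for some $i\ne j$.

Choose the phases independently and uniformly. For $i\ne j$, the second coordinate of $\pi_i(t,\ell_j(t,x))$ is uniform. So the expected area of the bad set in $(0,1)\times[-n,n]$ is at most $2nJ^2\eta\le2^{-n-1}$. Fix phases that achieve this bound.

Let $\Gamma(t,z)$ be the center of $Q_j$ for the least $j$ with $\pi_j(t,z)\in K^\varrho$, or $0$ if there is no such $j$. Put $r=\varrho/M$.

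Suppose that $(x,y)\in Q_j\cap\Omega$, that $(t,x)$ is not bad, and that $|z-\ell_j(t,x)|\le r$. Then $\pi_j(t,z)\in K^\varrho$, and $\pi_i(t,z)\notin K^\varrho$ for all $i\ne j$. So $\Gamma(t,z)$ is the center of $Q_j$. The exceptional sets of Steps 1 and 3 have total area at most $2^{-n}$. ∎

### 4.3 Rigidity of Lipschitz Rules

**Lemma 4.3 (Rigidity).** Let $X$ be given by a rule of any degree that is locally Lipschitz in $x_0$ for each $y$. If $V(X)=0$, then $\mu$ is a point mass.

*Proof.* Let $\Phi_y(t,x_0)$ be the path from $x_0$ to $y$. By Fubini's theorem, $\mu$-almost every $y$ satisfies
$$\partial_t\Phi_y(t,x_0)=v(t,\Phi_y(t,x_0))\quad\text{for Lebesgue-almost every }(t,x_0).$$
Fix such a $y$, and let $B_R$ be the closed ball of radius $R$ about $0$. There is a $\tau>0$ such that, for $t\le\tau$, the map $\Phi_y(t,\cdot)-\mathrm{id}$ is $\frac12$-Lipschitz and bounded by $1$ on $B_2$.

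By the contraction principle, every $z\in B_1$ has a unique preimage $\Psi_y(t,z)\in B_2$, and $\Psi_y$ is Lipschitz. Hence the field
$$w_y(t,z)=(\partial_t\Phi_y)(t,\Psi_y(t,z))$$
is Lipschitz on $[0,\tau]\times B_1$. The Lipschitz map $(t,x_0)\mapsto(t,\Phi_y(t,x_0))$ sends null sets to null sets. So $w_y=v$ almost everywhere on this cylinder.

For two such points $y,y'$, the continuous fields $w_y$ and $w_{y'}$ therefore agree on a common cylinder. Near $t=0$, the curves $\Phi_y(t,0)$ and $\Phi_{y'}(t,0)$ solve the same Lipschitz ODE from the same point, so they coincide there. Being polynomials, they also coincide at $t=1$. Thus $y=y'$. ∎

### 4.4 Uncrossing Criterion for FlowAR

**Theorem 4.4 (Uncrossing criterion).** Fix $u$, $\Sigma$, a modulus $\omega$ and $\epsilon>0$.

**Part 1.** Suppose $\omega$ is weaker than Lipschitz. There are a function $D$ with $\|D\|_\omega\le\epsilon$ and a Borel field $v^*$ such that, for every $(u,\Sigma)$-layered target, the interpolant (2) satisfies
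$$\dot X_t=v^*(t,X_t)\quad\text{for almost every }t,\text{ almost surely.}$$
In particular $V(X)=0$, and $X$ is a flow of itself with $S(X)\le\epsilon^2/3$.

**Part 2.** For any other $\omega$, every $D$ with $\|D\|_\omega<\infty$ gives $V(X)>0$ for every target other than a point mass.

*Proof.* Part 2 follows from Lemma 4.3.

For Part 1, start from $D_0=0$. Obtain $(D_n,r_n,\Gamma_n)$ by applying Lemma 4.2 to $D_{n-1}$ with
$$\delta_n=\min\Big(2^{-n}\epsilon,\ \min_{1\le k<n}2^{k-n}r_k\Big).$$
The limit $D$ satisfies $\|D\|_\omega\le\epsilon$ and $\sup|D-D_n|\le r_n$. Hence $|\ell_D-\ell_{D_n}|\le r_n$.

Fix any $y$ with $y_1\in\Sigma$. By the Borel–Cantelli lemma, $\Gamma_n(t,\ell_D(t,x,y))\to(x,y)$ for almost every $(t,x)$.

For $z\in\mathbb R^d$, let $(\hat x,\hat y)=\lim_n\Gamma_n(t,z_1/(1-t))$, or $0$ if the limit does not exist. Define
$$v^*(t,z)=\frac{\hat y-z}{1-t}+(1-t)D(\hat x,\hat y)e_1 .$$
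At $z=X_t$, correct decoding gives $v^*=y-x_0+(1-2t)D(x,y)e_1=\dot X_t$. The variable $x$ has a density and is independent of $y$. So almost surely, decoding is correct for almost every $t$.

Finally, $S(X)=\mathbb E[D^2]\int_0^1(1-2t)^2dt\le\epsilon^2/3$. ∎

**Corollary 4.5 (FlowAR).** At any scale with $Y^{i-1}=\Phi Y^i$ and $\Phi\ne0$, there is a control point arbitrarily close to the midpoint for which one fixed function of $(t,X_t,Y^{i-1})$ has zero loss on every image distribution.

*Proof.* Take $u$ as in Section 3.3, and let $\sigma=\langle u,Y^i\rangle$, which is a function of $Y^{i-1}$. Apply Part 1 with $\Sigma=\{0\}$ to $Y^i-\sigma u$, and add $t\sigma u$ to the path. The velocity is $v^*(t,X_t-t\sigma u)+\sigma u$. ∎

**Corollary 4.6 (Smooth and generic rules).** Fix a layered target. There are smooth displacements $D$, arbitrarily small in supremum norm, for which $V$ is arbitrarily small. Among bounded uniformly continuous displacements, those with $V=0$ form a dense $G_\delta$ set.

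*Proof.* The quantity $V$ is the infimum of the loss over bounded continuous fields, since these are dense in $L^2$. For each such field, dominated convergence shows that the loss is continuous under uniform convergence of $D$. So $V$ is upper semicontinuous, and $\{V=0\}$ is a $G_\delta$ set.

Mollifying the function in Theorem 4.4 now proves the first claim. For density, start the iteration from an arbitrary bounded Lipschitz $D_0$. ∎

Thus, if the control point is trained jointly with the velocity, the infimum of the loss is zero however close the control point must stay to the midpoint.

## 5 Straightness and Energy

Section 5.1 rules out exact straightness. Sections 5.2 and 5.3 bound the excess energy from below and above. Section 5.4 states the resulting rate.

### 5.1 Impossibility of Exact Straightness

**Lemma 5.1 (Second moments detect curvature).** Let $X$ be a Bézier interpolant, and suppose that $X_t$ has the law of $(1-t)Z_0+tZ_1$ for every $t$. Then $X_t=(1-t)X_0+tX_1$ and $\|X_1-X_0\|=\|Z_1-Z_0\|$.

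*Proof.* Write $X_t=\sum_jA_jt^j$, and let $k$ be the largest index with $\|A_k\|>0$. The polynomial $\|X_t\|^2$ has leading term $\|A_k\|^2t^{2k}$. It equals $\|Z_0+t(Z_1-Z_0)\|^2$, so $k\le1$. Now compare the coefficients of $t^2$. ∎

**Theorem 5.2 (No exact straightness).** Suppose $\mu$ is not a point mass. Then every flow of every Bézier interpolant has $S>0$. Moreover, $G_m(\mu)>0$ for every $m$.

*Proof.* Suppose $S(Z)=0$. By Lemma 5.1, $X$ is the linear interpolant and
$$\int_0^1\|v(t,X_t)\|^2dt=\|Z_1-Z_0\|^2=\int_0^1\|\dot X_t\|^2dt.$$
Conditional expectation is an orthogonal projection, so $V(X)=0$. This contradicts Lemma 4.3.

Next suppose that interpolants $X^k$ of degree $m$, with flows $Z^k$, satisfy $G(X^k)\to0$. By (1), $\|Z_1^k-Z_0^k\|\to W$ and $\|Z^k_t-(1-t)Z^k_0-tZ^k_1\|\to0$.

The control points are fixed linear combinations of the values of $X^k$ at $m+1$ times, so they are bounded in $L^2$. Along a subsequence, they converge in law to the control points of an interpolant $X$, and $(Z_0^k,Z_1^k)$ converges in law to an optimal coupling $(Z_0,Z_1)$.

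Lemma 5.1 applies to these limits and gives $\|X_1-X_0\|=W$. By Brenier's theorem, $X_1$ is a function of $X_0$. It is also independent of $X_0$, hence constant, a contradiction. ∎

For nontrivial layered targets, the infimum of $S$ over flows of quadratic interpolants is therefore zero and is not attained. The excess energy stays bounded away from zero, and we now determine how it depends on the degree.

### 5.2 Lower Bound on the Excess Energy

**Lemma 5.3.** Let $p$ be a real polynomial of degree at most $m$ on an interval $I$ with $|I|\ge1/2$. If $\Delta:=\max_I\big||p|-1\big|\ge1/2$, then $\int_I(|p|-1)^2\ge1/(384m^2)$.

*Proof.* We have $|p|\le3\Delta$, so Markov's inequality gives $|p'|\le12m^2\Delta$. Hence $\big||p|-1\big|\ge\Delta/2\ge1/4$ on a subinterval of length $1/(24m^2)$. ∎

**Lemma 5.4 (Two images).** Let $\mu$ be uniform on the two vectors $\pm(1,\dots,1)\in\mathbb R^d$. If $\sqrt d\ge10^6m^2$, then
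$$\sqrt d/1320\le G_m(\mu)\le2\sqrt d .$$

*Proof.* Put $A=\sqrt d$ and $u=(1,\dots,1)/A$. Let $X$ be an interpolant with a flow $Z$, and write $G=G(X)$. Set $\xi_t=\langle u,X_t\rangle$, $\zeta_t=\langle u,Z_t\rangle$ and $\sigma=\zeta_1/A\in\{\pm1\}$.

We have $\|Z_1-Z_0\|^2=2d-2A\,\mathbb E[\sigma\zeta_0]$ and $W^2=2d-2A\,\mathbb E|\zeta_0|$. The linear interpolant has energy at most $2d$, which proves the upper bound. In general, (1) becomes
$$G=S(Z)+4A\,\mathbb E(\sigma\zeta_0)_- .$$
For the lower bound we may assume $G\le A$. Put $e_t=\zeta_t-(1-t)\zeta_0-t\zeta_1$. Then $\mathbb Ee_t^2\le tG$, and Hardy's inequality gives $\int_0^1t^{-2}\mathbb Ee_t^2\,dt\le4G$.

**Step 1: Small excess energy forces a gap at time $t_*=1/A$.** We have $|\zeta_{t_*}|\ge1-(\sigma\zeta_0)_--|e_{t_*}|$. Since $\xi_t$ and $\zeta_t$ have the same law,
$$\Pr\big[|\xi_{t_*}|\le\tfrac34\big]\le\Pr\big[(\sigma\zeta_0)_-\ge\tfrac18\big]+\Pr\big[|e_{t_*}|\ge\tfrac18\big]\le\frac{66G}A. \tag{3}$$

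**Step 2: Polynomial paths fill the gap.** Consider the random polynomial $p(t)=(\xi_t-\xi_0)/(At)$. We have
$$\mathbb E(|\xi_t|-At)^2=\mathbb E(|\zeta_t|-At)^2\le2+2\mathbb Ee_t^2 .$$
Therefore
$$\mathbb E\int_{t_*}^1(|p|-1)^2dt\le\int_{t_*}^1\frac{6+4\mathbb Ee_t^2}{A^2t^2}dt\le\frac{6A+16G}{A^2}\le\frac{22}A.$$
By Lemma 5.3, $\frac12<|p|<\frac32$ throughout $[t_*,1]$, except with probability at most $8448m^2/A<0.01$.

The endpoints are independent, so the event $\{\xi_1=A,\ -\frac54\le\xi_0\le-\frac34\}$ has probability greater than $0.06$. When both events occur, $p(1)>0$, and hence $p(t_*)\in(\frac12,\frac32)$. Then $|\xi_{t_*}|=|\xi_0+p(t_*)|\le\frac34$.

The left side of (3) is thus at least $0.05$, which gives $G\ge A/1320$. ∎

### 5.3 Upper Bound on the Excess Energy

We first rotate the initial noise into a noise vector that is optimally coupled to the data, and then follow the segment. Rotations of independent Gaussians leave the marginals unchanged, as in the Gaussian interpolants of [AV23, TSM26]. Polynomials can only approximate a rotation. Theorem 4.4 shows that a small change in the paths can alter the velocity greatly, so we need the following stability estimate.

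**Lemma 5.5 (Velocity near a rotation).** Let $U\sim\gamma$ and $\|Y\|\le\sqrt d$. Let $N_0,\dots,N_k\sim\gamma$ be independent of each other and of $(U,Y)$. For differentiable coefficients $a=(a_0,\dots,a_k)$, $b$ and $\lambda$, put
$$X_t=\sum_ja_jN_j+bU+\lambda Y,\qquad r^2=|a|^2+b^2 . \tag{4}$$
At any time with $a\ne0$ and $b>0$,
$$\|v(t,X_t)\|\le\Big|\frac{\dot r}r\Big|\,\|X_t\|+\Big|\frac{\dot b|a|^2}b-\langle a,\dot a\rangle\Big|\frac{2r|\lambda|\sqrt d}{b|a|^2}+\Big|\dot\lambda-\frac{\dot b\lambda}b\Big|\sqrt d .$$

*Proof.* Let $\rho$ be the density of $X_t$, and put $H=\nabla\log\rho(X_t)+X_t/r^2$. Gaussian integration by parts gives $\mathbb E[N_j\mid X_t]=-a_j\nabla\log\rho(X_t)$. Eliminating $U$ by (4), we obtain
$$v(t,X_t)=\frac{\dot r}rX_t+\Big(\frac{\dot b|a|^2}b-\langle a,\dot a\rangle\Big)H+\Big(\dot\lambda-\frac{\dot b\lambda}b\Big)\mathbb E[Y\mid X_t].$$

We bound $H$ by a standard regularization estimate. Convexity of relative entropy gives
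$$\mathrm{KL}(P_s\nu\,\|\,\gamma)\le\frac{W_2^2(\nu,\gamma)}{2(e^{2s}-1)}\le\frac{W_2^2(\nu,\gamma)}{4s}.$$
Integrating the Fisher information over $[s/2,s]$ then gives $I(P_s\nu\,|\,\gamma)\le W_2^2(\nu,\gamma)/s^2$.

Let $\nu$ be the law of $U+\lambda Y/b$, and let $e^{-s}=b/r$. Then $X_t/r\sim P_s\nu$, so $r^2\|H\|^2=I(P_s\nu\,|\,\gamma)$. Since $W_2(\nu,\gamma)\le|\lambda|\sqrt d/b$ and $s\ge|a|^2/(2r^2)$, we get $\|H\|\le2r|\lambda|\sqrt d/(b|a|^2)$. ∎

**Lemma 5.6 (Upper bound).** If $\int|y|^2d\mu\le d$ and $m\ge2$, then $G_m(\mu)=O(d\log^2m/m^2)$, with an absolute constant.

*Proof.* The linear interpolant has $G\le2d$, so we may assume that $m$ is large. Put
$$\delta=m^{-100},\qquad k=\lceil25\ln(1/\delta)\rceil,\qquad\tau=(L\ln m/m)^2,$$
where $L$ is a large absolute constant.

**Step 1: Ideal coefficients.** Let $c=\tau/\sqrt{\tau^2+t^2}$ and $s=t/\sqrt{\tau^2+t^2}$. Define
$$a^0=(c^k,\ sc^k,\ sc^{k+1},\dots,sc^{2k-1}),\qquad b^0=1-c^{2k}.$$
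Then $|a^0|^2=c^{2k}(2-c^{2k})$, so $|a^0|^2+(b^0)^2=1$. Since $|\dot c|,|\dot s|\le c/\tau$, we have
$$|(\dot a^0,\dot b^0)|\le m^3c^k. \tag{5}$$
For $t\ge\tau$ we also have $c^k\le2^{-k/2}\le\delta$.

Let $\beta(t)=\Pr[\mathrm{Bin}(k,s^2)\ge3k/4]$. By Hoeffding's inequality, $\beta\le\delta$ on $[0,\tau]$ and $\beta\ge1-\delta$ on $[3\tau,1]$. Put $\lambda^0(t)=\int_0^t\beta\big/\int_0^1\beta$. Then $0\le\dot\lambda^0\le1/(1-4\tau)$ everywhere, and $\lambda^0,\dot\lambda^0\le2\delta$ on $[0,\tau]$. Define
$$F=\big((1-\lambda^0)a^0,\ (1-\lambda^0)b^0,\ \lambda^0\big).$$
This vector equals $(1,0,\dots,0)$ at $t=0$ and $(0,\dots,0,1)$ at $t=1$.

**Step 2: Polynomial coefficients.** On the ellipse $\{t=\sin^2w:|\mathrm{Im}\,w|\le\sqrt\tau/6\}$,
$$|\mathrm{Im}\,t|\le\sqrt{|t|}\,\sinh(\sqrt\tau/3)\le(\tau+|t|)/4 .$$
It follows that $|t\pm i\tau|^2\ge(\tau^2+|t|^2)/4$. So $c$ and $s$ extend analytically to the ellipse, with $|c|^2+|s|^2\le4$.

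Thus $|F|\le e^{O(k)}=m^{O(1)}$ on the ellipse, with an exponent independent of $L$. The degree-$m$ Chebyshev truncation of $F$ has $C^1$ error $m^{O(1)-L/3}$. Choose $L$ large and add an affine correction at the endpoints. This gives a polynomial vector $(a,b,\lambda)$ that is within $\delta$ of $F$ in $C^1[0,1]$ and equals $F$ at $0$ and $1$.

Let $(U,Y)$ be an optimal coupling of $\gamma$ and $\mu$, and define $X$ by (4). Its endpoints $N_0$ and $Y$ are independent, so $X$ is an interpolant of degree $m$.

**Step 3: Energy on $[0,\tau]$.** On this interval, $(a,b)=(a^0,b^0)+O(\delta)$ and $(\dot a,\dot b)=(\dot a^0,\dot b^0)+O(m^3\delta)$. Also $\lambda,\dot\lambda=O(\delta)$. Hence $r=1+O(\delta)$ and $\dot r=O(m^3\delta)$. Put $\kappa=m^{-20}$, and recall that $\|v(t,X_t)\|\le\|\dot X_t\|$.

- The times with $s^2\le\kappa$ have total length $O(\sqrt\kappa)$. At these times $\|\dot X_t\|^2=O(m^6d)$ by (5).
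- At times with $c^k\le\kappa$, (5) gives $\|\dot X_t\|=O(m^3\kappa\sqrt d)$.
- At all other times $|a|,b\ge\kappa/2$, and Lemma 5.5 gives $\|v(t,X_t)\|=O(m^3\delta\kappa^{-4}\sqrt d)$.

The energy on $[0,\tau]$ is therefore $O(d/m^4)$.

**Step 4: Energy on $[\tau,1]$.** Here $c^k\le\delta$, so (5) gives $\|\dot X_t-\dot\lambda^0(Y-U)\|=O(m^3\delta\sqrt d)$. The energy on this interval is at most $W^2/(1-4\tau)^2+O(d/m^4)$.

Since $W^2\le2d$, we conclude that $G(X)=O(\tau d)$. ∎

### 5.4 Optimal Rate in the Degree

**Theorem 5.7 (Worst-case excess energy).** There are absolute constants $c_1,c_2>0$ such that, for every $m\ge2$,
$$\frac{c_1}{m^2}\ \le\ \sup_{d\ge1}\ \ \sup_{\mu:\ \int|y|^2d\mu\le d}\frac{G_m(\mu)}d\ \le\ \frac{c_2\log^2m}{m^2}.$$
Moreover, each such target has a degree-$m$ interpolant all of whose flows satisfy $S\le c_2\,d\log^2m/m^2$.

*Proof.* Lemma 5.4 with $d=10^{12}m^4$ gives the lower bound. The construction in Lemma 5.6 gives the upper bound. The last claim follows from (1). ∎

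For the two-image target, the critical degree is $d^{1/4}$ up to a logarithm. When $m\le10^{-3}d^{1/4}$, no control points improve the excess energy of the segment by more than a constant factor. When $m/(d^{1/4}\log d)\to\infty$, the improvement is unbounded.

## 6 Conclusion

An arbitrarily small displacement of one Bézier control point removes all crossing for FlowAR's next-scale targets. Lipschitz continuity is the exact threshold for this effect. A small loss or a nearly straight flow therefore does not show that a learned interpolant has captured the data. Exact straightness is impossible in every degree, and the worst-case excess energy decays as $m^{-2}$ up to logarithms.

Three questions remain open. We have not closed the $\log^2m$ gap in Theorem 5.7. We do not know whether targets with a density can be uncrossed in a fixed degree. We also do not know for which targets quadratic paths can make $S$ arbitrarily small while the ODE keeps unique solutions.
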